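# Optimal time-varying yaw control of wind farms with incommensurate wake delays: polynomial for two yaw angles, undecidable for three

Claude

*Autonomous unpublished manuscript*

**Abstract.** A change of yaw reaches the downstream turbines of a wind farm only after a delay. Hence, even in constant wind, the best fixed yaw configuration need not be the best control. We study the optimal long-run power over all time-varying controls, in engineering wake models with fixed pairwise deficits, fixed travel times and unlimited yaw rate. Suppose that each turbine has two admissible yaw angles or, more generally, that its power and its deficits are monotone in the yaw angle. Under a sharp nonresonance condition, which holds for rationally independent travel times, the optimum equals the value of a linear programming relaxation of the static problem. It is approached by square waves and can be computed from polynomially many steady-state evaluations, however many wakes overlap. The static problem for the same class of farms is strongly $\mathcal{NP}$-hard. On grids with a nonresonant wake pattern, the frequency needed for a given accuracy per turbine does not depend on the farm size. With three yaw angles and unimodal deficit tables, in contrast, it is undecidable whether the optimum reaches a given value.

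**Keywords.** Wind farm, yaw-based control, time delays, submodular minimization, undecidability.

## 1 Introduction

Turning a rotor out of the wind costs power at that turbine, but it deflects the wake and may raise the output of the farm, see, e.g., Meyers et al. (2022). Bestehorn et al. (2024) call the selection of the best discrete yaw angles the *wind farm yaw problem* (WFYP). They solve it by an integer program that covers the farm with overlapping sections, and they prove it strongly $\mathcal{NP}$-hard for a black-box objective. The number of simulations they need grows exponentially with the number of turbines that influence a given one.

Their simulator is dynamic, with wakes that take time to travel, whereas their decision is static, with one angle per turbine. This leaves open what the globally optimal yaw *control* of such a farm is. One would expect optimization over functions of time to be harder than optimization over constants. We show that it is easier for two yaw angles and much harder for three.

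Below, we review earlier work, state the results together with their limitations, and outline the paper.

### 1.1 Related work

Dynamic engineering models transport steady-state wakes downstream. Examples are FLORIDyn, see Gebraad and van Wingerden (2014), the framework of Becker et al. (2025), and the graph-based model of Starke et al. (2024). Time-varying yaw has been optimized by local numerical methods, see, e.g., van den Broek et al. (2024). Periodic actuation is also known to raise power by enhancing wake mixing, see Munters and Meyers (2018); Frederik et al. (2020). Our model has no such mixing, so any gain comes from timing alone. The restriction to two angles per turbine was proposed, together with a heuristic, by Stanley et al. (2022). We are not aware of an earlier determination of the global dynamic optimum on general wake graphs.

Our algorithm builds on *roof duality*, see Hammer et al. (1984). The doubling of variables into a symmetric submodular function and the resulting persistency property are known, see Kolmogorov (2012) and, for more than two labels, Windheuser et al. (2012). Fractional solutions of local relaxations can be read as integral solutions on covers of the underlying graph, see Vontobel and Koetter (2005); Ruozzi and Tatikonda (2013). We show that wake superposition has the structure these methods require, and that travel times realize the cover. This is not automatic: matching marginals do not in general describe what delayed controls can achieve, see Rosenblueth and Vinter (1991).

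Undecidability of periodic constraint problems goes back to Berger (1966). From Greenfeld and Tao (2023) we borrow the use of functions from $\mathbb Z^2$ to a finite abelian group and of a library of expressible properties. The difficulty here is that a turbine has only three states and no two wakes share a delay. The lattice on which a tiling lives must therefore be created by the constraints themselves.

### 1.2 Contributions and limitations

Under the assumptions of Sect. 1.2.1, we prove the following. The first three results concern farms with two angles per turbine, or with monotone power and deficits.

1. For nonresonant delays, the dynamic optimum equals the value of a linear covering relaxation, and each turbine needs only two of its angles. The value and these angles follow from one submodular minimization. The nonresonance condition cannot be weakened (Theorem 3.4).
2. On a grid with a nonresonant wake pattern, one frequency serves all farm sizes and all sets of deactivated turbines. For small patterns, an explicit control is exactly optimal (Theorem 3.6).
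3. For nonresonant delays, polynomial effort suffices either to solve the static WFYP or to prove that a time-varying control beats every static one (Theorem 4.1).
4. With the angles $-\gamma_0,0,\gamma_0$, unimodal deficit tables and rationally independent delays, the dynamic problem is undecidable (Theorem A.2).

#### 1.2.1 Assumptions

The wind is constant, delays do not depend on the control, and angles can be switched instantaneously. The wake model (2) describes operation below rated speed, with deficits that depend only on the angle of the turbine causing them. It excludes speed-dependent thrust, secondary steering and state-dependent delays as in Kisole et al. (2026). The positive results also hold for any black-box simulator that satisfies Definition 3.1. In the hardness results, the deficit tables are part of the input; we do not derive them from a geometric layout.

#### 1.2.2 Complexity theory point of view and switching frequency

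By *polynomial effort* we mean a number of steady-state evaluations, arithmetic operations and comparisons that is polynomial in the total number of admissible angles. If the evaluations are rational and take polynomial time, this is polynomial time in the usual sense.

The required frequency can be very high for irregular layouts. Even in Example 4.2, it exceeds what present yaw drives deliver. Our results thus identify the exact limit of the delay model, which bounds every rate-limited controller in that model from above. They do not promise this gain in the field. Proposition 2.2(b) bounds what slow switching can achieve.

### 1.3 Paper outline

Section 2 formulates the dynamic problem and its relaxation. Section 3 solves it by square waves, and Sect. 4 draws consequences for the static problem. Section 5 concludes. The hardness proofs are collected in Appendix A.

## 2 The dynamic wind farm yaw problem

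### 2.1 Notation and basic formulation

Let $T$ be the finite set of turbines. Turbine $i$ has a finite set $\Gamma_i$ of admissible angles and an *upstream section* $U_i\subseteq T$, which consists of $i$ and all turbines whose wakes can reach $i$. Sections may be arbitrarily large. The steady-state contribution of $i$ is a function $f_i:\prod_{j\in U_i}\Gamma_j\to\mathbb R$, and $\operatorname{osc}f_i:=\max f_i-\min f_i$.

The *wake graph* has the arcs $E:=\{(j,i):j\in U_i\setminus\{i\}\}$. Each arc has a delay $\tau_{ji}>0$, and we set $\tau_{ii}:=0$.

**Definition 2.1** (Dynamic WFYP). A *control* $\gamma$ consists of measurable functions $\gamma_j:\mathbb R\to\Gamma_j$. Its *yield* is

$$J(\gamma):=\limsup_{\bar t\to\infty}\frac1{\bar t}\int_0^{\bar t}\sum_{i\in T}f_i\big((\gamma_j(t-\tau_{ji}))_{j\in U_i}\big)\,\mathrm dt.\tag{1}$$

We write $F_{\rm dyn}$ for the supremum of $J$ over all controls and $F_{\rm stat}$ for its maximum over constant controls.

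Thus, $F_{\rm stat}$ is the optimal value of the WFYP. We speak of a *superposition model* if

$$f_i(\gamma)=c_i(\gamma_i)\,\Phi\Big(\sum_{j\in U_i\setminus\{i\}}w_{ji}(\gamma_j)\Big)-\ell_i(\gamma_i),\tag{2}$$

where $c_i\ge0$, $w_{ji}\ge0$, and $\Phi$ is convex and nonincreasing on $[0,\infty)$. The factor $c_i$ describes the loss due to misalignment, e.g., $\cos^3\gamma_i$, and $\ell_i$ is an arbitrary load penalty.

Let $d_{ji}(\gamma_j)$ be the relative speed deficit that $j$ alone causes at $i$. The sum-of-squares rule of Katic et al. (1987) with a cubic power law corresponds to $w_{ji}=d_{ji}^2$ and $\Phi(r)=\max\{1-\sqrt r,0\}^3$. We call this a *Katic farm*. Linear superposition corresponds to $w_{ji}=d_{ji}$ and $\Phi(r)=\max\{1-r,0\}^3$.

### 2.2 The covering relaxation

Let $g$ range over the yaw configurations of a section, and define

$$
\begin{aligned}
F_{\rm LP}:=\max_{x,y\ge0}\quad&\sum_{i\in T}\sum_g f_i(g)\,y_{i,g}\\
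\text{s.t.}\quad&\sum_{a\in\Gamma_j}x_{j,a}=1&&\text{for }j\in T,\\
&\sum_{g:\,g_j=a}y_{i,g}=x_{j,a}&&\text{for }i\in T,\ j\in U_i,\ a\in\Gamma_j.
\end{aligned}\tag{3}
$$

With binary variables, this is a variant of the covering formulation of Bestehorn et al. (2024). It uses one section per turbine and imposes consistency turbine by turbine. Its size is exponential in the size of the sections.

**Proposition 2.2.**

*(a) It holds that $F_{\rm stat}\le F_{\rm dyn}\le F_{\rm LP}$.*

*(b) For $\theta\in\mathbb R^T$, let $\varepsilon_{ji}:=|\tau_{ji}-\theta_i+\theta_j|$. If all $\varepsilon_{ji}$ vanish, then $F_{\rm dyn}=F_{\rm stat}$. In general, if consecutive switches of each turbine are at least $\Delta$ apart, then*

$$J(\gamma)\le F_{\rm stat}+\frac1\Delta\sum_{(j,i)\in E}\varepsilon_{ji}\operatorname{osc}f_i.$$

*Proof.* (a) Let $x$ and $y$ be the fractions of $[0,\bar t]$ during which the respective angles and delayed section configurations occur. They satisfy the constraints of (3) up to $O(1/\bar t)$. Pass to a convergent subsequence along which the limit superior in (1) is attained.

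(b) This is a retiming argument, cf. Leiserson and Saxe (1991). Replacing $t$ by $t+\theta_i$ in the $i$-th term of (1) does not change $J$. The new term equals $f_i((\gamma_j(t+\theta_j))_j)$ unless some $j$ switches between the times $t+\theta_j$ and $t+\theta_i-\tau_{ji}$. For each $j$, this happens on a set of upper density at most $\varepsilon_{ji}/\Delta$, and never if $\varepsilon_{ji}=0$. Finally, $\sum_if_i((\gamma_j(t+\theta_j))_j)\le F_{\rm stat}$ for every $t$. □

If all wakes travel at one constant speed, static control is therefore optimal. However, a wake moves more slowly near the rotor than far from it. We will see that this can raise the optimum all the way to $F_{\rm LP}$.

### 2.3 Hardness

The following statements frame the positive result. Their proofs are given in Appendix A.

**Proposition 2.3** (Theorems A.1 and A.2 from Appendix A). *Consider Katic farms whose deficit tables are part of the input. With two angles per turbine, computing $F_{\rm stat}$ is strongly $\mathcal{NP}$-hard. With three angles, unimodal algebraic deficit tables and rationally independent delays, it is undecidable whether $F_{\rm dyn}$ reaches a given algebraic number.*

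## 3 Solution of the dynamic problem by square waves

By convexity of $\Phi$, a turbine prefers all its wakes to be strong at the same time and weak at the same time. It also prefers to be misaligned while they are strong. The preferences of different turbines may conflict, and delays can remove these conflicts.

### 3.1 Oriented farms and resonance

A function $f$ on a lattice is *supermodular* if $f(g\vee g')+f(g\wedge g')\ge f(g)+f(g')$. On a product of finite chains, it suffices to check this for two coordinates at a time, see Topkis (1978).

**Definition 3.1** (Oriented farm). A farm is *oriented* if we are given a total order on each $\Gamma_j$ and signs $s_{ji}\in\{+,-\}$, with $s_{ii}=+$, such that each $f_i$ is supermodular after reversing the order of those $\Gamma_j$ with $s_{ji}=-$. We put $\sigma_{ji}:=0$ for positive and $\sigma_{ji}:=1$ for negative arcs.

**Lemma 3.2.** *A superposition model is oriented if each $\Gamma_j$ has an order in which $c_j$ and all $w_{ji}$ are monotone. In particular, it is oriented if $|\Gamma_j|\le2$ for all $j$.*

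*Proof.* Choose the direction of each order so that $c_j$ is nondecreasing. Let $s_{ji}=+$ if $w_{ji}$ is nonincreasing, and $s_{ji}=-$ otherwise. After the reversals, all $w_{ji}$ in (2) are nonincreasing. For two upstream coordinates, supermodularity follows from the convexity inequality $\Phi(r)+\Phi(r+a+b)\ge\Phi(r+a)+\Phi(r+b)$ for $a,b\ge0$. For $\gamma_i$ and one upstream coordinate, $f_i+\ell_i$ is a product of two nondecreasing functions of one variable each. □

A *closed walk* in the wake graph may traverse arcs repeatedly and in either direction. Its *net delay* is the sum of the delays of its forward steps minus that of its backward steps. The walk is *frustrated* if an odd number of its steps use negative arcs.

We call the delays *nonresonant* if no frustrated closed walk has net delay zero. Rationally independent delays are nonresonant, since a walk with net delay zero must then use each arc equally often in both directions.

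### 3.2 Square waves

Let $z=(z_j^+,z_j^-)_{j\in T}$ assign two admissible angles to each turbine, and let

$$G(z):=\frac12\sum_{i\in T}\Big[f_i\big((z_j^{s_{ji}})_{j\in U_i}\big)+f_i\big((z_j^{-s_{ji}})_{j\in U_i}\big)\Big].\tag{4}$$

Let $\chi(u)$ be $+$ if the fractional part of $u$ is below $1/2$, and $-$ otherwise. A frequency $\nu$ and phases $\varphi_j$ define the *square wave*

$$\gamma_j(t):=z_j^{\chi(\nu t-\varphi_j)}.\tag{5}$$

Its *phase errors* are $\delta_{ji}:=\|\nu\tau_{ji}+\varphi_j-\varphi_i-\sigma_{ji}/2\|$, where $\|\cdot\|$ denotes the distance to the nearest integer.

**Lemma 3.3.** *For $\nu\ne0$, the control (5) satisfies*

$$J(\gamma)\ge G(z)-2\sum_{(j,i)\in E}\delta_{ji}\operatorname{osc}f_i.$$

*If all phase errors vanish for $\nu=0$, then $F_{\rm stat}\ge G(z)$.*

*Proof.* Fix $i$ and put $u:=\nu t-\varphi_i$. Outside a fraction $2\delta_{ji}$ of each period, we have $\gamma_j(t-\tau_{ji})=z_j^{s_{ji}\chi(u)}$. Since $\chi(u)$ takes each sign half of the time, the first claim follows. For $\nu=0$, apply the same computation to the average over a common shift of all phases. □

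We will use Kronecker's theorem in the following form, see Levitan and Zhikov (1982, Chap. 3). Let $h,\beta\in\mathbb R^m$, and suppose that $k\cdot\beta\in\mathbb Z$ for every $k\in\mathbb Z^m$ with $k\cdot h=0$. Then, for every $\delta>0$, there is a real $\nu\neq0$ with $\|\nu h_e-\beta_e\|<\delta$ for all $e$.

### 3.3 The optimal value

**Theorem 3.4.** *Consider an oriented farm.*

*(a) It holds that $F_{\rm LP}=\max_zG(z)$, and a maximizer $z$ can be found with polynomial effort.*

*(b) If the delays are nonresonant, then*

$$F_{\rm dyn}=F_{\rm LP}.$$

*For every maximizer $z$, square waves (5) with one frequency per connected component of the wake graph come arbitrarily close to this value.*

*(c) If the delays are resonant, there is a superposition model with two angles per turbine and the same wake graph, signs and delays for which $F_{\rm dyn}<F_{\rm LP}$.*

*Proof.* (a) Given $z$, let $y_i$ put weight $1/2$ on each of the two configurations in the $i$-th term of (4). Every marginal on turbine $j$ then puts weight $1/2$ on each of $z_j^+$ and $z_j^-$. This point is feasible for (3), so $F_{\rm LP}\ge G(z)$.

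For the converse, we recall the rearrangement inequality of Lorentz (1953). Among all distributions on a product of finite chains with given marginals, the law of $(Q_j(u))_j$ maximizes the mean of every supermodular function. Here, $Q_j$ are the quantile functions of the marginals and $u$ is uniform on $(0,1)$.

To see this, choose among the maximizing distributions one that maximizes the second moment of the sum of the coordinate ranks. Moving equal mass from two incomparable points to their meet and join preserves the marginals, does not lower the mean, and raises this moment. So the support is a chain, and the quantile law is the only such distribution with these marginals.

Now let $(x,y)$ be feasible for (3), and let $Q_j$ be the quantile function of $x_j$. Put $z_j^+(u):=Q_j(u)$ and $z_j^-(u):=Q_j(1-u)$. The latter is, almost everywhere, the quantile function for the reversed order. Hence,

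$$\sum_gf_i(g)\,y_{i,g}\le\int_0^1f_i\big((z_j^{s_{ji}}(u))_j\big)\,\mathrm du=\int_0^1f_i\big((z_j^{-s_{ji}}(u))_j\big)\,\mathrm du,$$

where the equality comes from substituting $1-u$ for $u$. Summing over $i$ bounds the objective of (3) by $\int_0^1G(z(u))\,\mathrm du\le\max G$.

To maximize $G$, let the coordinates $z_j^+$ carry the given orders and the coordinates $z_j^-$ the reversed ones. The map $z\mapsto(z_j^{s_{ji}})_j$ into the lattice of $f_i$ preserves meets and joins, and the map $z\mapsto(z_j^{-s_{ji}})_j$ exchanges them. Thus, $G$ is supermodular. Encoding each coordinate by the thresholds it exceeds turns $-G$ into a submodular function on a ring family with $2\sum_j(|\Gamma_j|-1)$ ground elements. Such a function can be minimized in strongly polynomial time from a value oracle, see Schrijver (2000). Each value of $G$ requires $2|T|$ evaluations.

(b) By Proposition 2.2(a) and Lemma 3.3, it suffices to make all phase errors arbitrarily small. We may assume that the wake graph is connected. Fix a spanning tree and, for given $\nu$, choose the phases so that the errors vanish on the tree.

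For any other arc $e$, let $h_e$ be the net delay of its fundamental cycle. Let $\beta_e$ be $1/2$ if this cycle is frustrated and $0$ otherwise. Summation around the cycle shows that the phase error of $e$ is $\|\nu h_e-\beta_e\|$.

Every integer combination $k$ of fundamental cycles is realized by a closed walk, in which connecting tree paths are traversed once in each direction. This walk has net delay $k\cdot h$, and it is frustrated exactly if $k\cdot\beta\notin\mathbb Z$. Nonresonance therefore gives the hypothesis of Kronecker's theorem, which provides $\nu$.

(c) Let $\Gamma_j=\{0,1\}$. For $j\in U_i$, put $b_{ji}:=1-\gamma_j$ if $s_{ji}=+$, and $b_{ji}:=\gamma_j$ otherwise. Choose $c_i=2^{-b_{ii}}$, $w_{ji}=b_{ji}$ and $\Phi(r)=2^{-r}$. This model has the prescribed signs, and turbine $i$ produces $2^{-B_i}$, where $B_i:=\sum_{j\in U_i}b_{ji}$.

By strict convexity, $2^{-B_i}$ equals its chord over $[0,|U_i|]$ minus a nonnegative penalty, which vanishes exactly for $B_i\in\{0,|U_i|\}$. The chords are sums of functions of single angles, whose time averages do not depend on delays. We choose the $\ell_j$ to cancel them. Then only the penalties remain in (1) and (3), and $z^+\equiv1$, $z^-\equiv0$ shows that $F_{\rm LP}=0$.

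If the penalty of $i$ vanishes at time $t$, then $\gamma_i(t)$ equals $\gamma_j(t-\tau_{ji})$ on positive arcs and differs from it on negative ones. Follow a frustrated closed walk with net delay zero, starting at any time $t$. It returns to the same turbine at the same time after an odd number of required changes. So one of the penalties along it is positive. These penalties occur at fixed offsets from $t$. Hence, the mean penalty of every control is at least the smallest positive penalty divided by the length of the walk. □

### 3.4 Irregular layouts

Nonresonance is typical once wakes do not travel at constant speed. For randomly perturbed delays, a suitable frequency can also be computed efficiently.

**Proposition 3.5.**

*(a) Let $\tau_{ji}=\vartheta(\xi_i-\xi_j)$, where $\xi_j<\xi_i$ are streamwise positions and $\vartheta$ is real-analytic and not affine on $(0,\infty)$. Then the delays are rationally independent for almost all positions.*

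*(b) Consider an oriented farm with $m$ arcs, at least one of them negative. Let $\rho\in(0,1]$ and $\delta\in(0,1/2)$. Suppose that the delays are independent, each uniformly distributed on an interval of length at least $\rho$. Given access to their binary digits, one finds with probability at least $1-\delta$ a square wave with all phase errors at most $\delta$, in time polynomial in $m$, $\log(1/\delta)$ and $\log(1/\rho)$.*

*Proof.* (a) For $k\in\mathbb Z^E\setminus\{0\}$, the function $k\cdot\tau$ is analytic on the open convex set of admissible positions. Its mixed derivative in $\xi_i$ and $\xi_j$ is $-k_{ji}\vartheta''(\xi_i-\xi_j)$, so it does not vanish identically. Its zero set is therefore null, and there are only countably many $k$.

(b) We may assume that $\delta$ and $\rho$ are powers of two. Put

$$R:=(m+1)2^m/\delta,\qquad\eta:=\frac{\delta\rho}{8R(2R+1)^m}.$$

For an integer vector $k\ne0$, conditioning on all but one delay gives $\Pr(\|k\cdot\tau\|<u)\le4u/\rho$. So with probability at least $1-\delta$, we have $\|k\cdot\tau\|\ge2R\eta$ whenever $0<|k|_\infty\le R$.

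Round the fractional parts of $\tau$ to a rational vector $\tau'$, with errors at most $\eta/m$. Consider the lattice generated by $\mathbb Z^m\times\{0\}$ and $(\tau',\eta)$. Its dual consists of the vectors $(k,(l-k\cdot\tau')/\eta)$ with $k\in\mathbb Z^m$ and $l\in\mathbb Z$. Each nonzero one has length at least $R$. By Banaszczyk (1993), the covering radius of the lattice is at most $(m+1)/(2R)$.

The algorithm of Babai (1986) approximates the distance to the lattice within the factor $2^{(m+1)/2}$. It thus finds a lattice point within $\delta/2$ of $(\sigma/2,0)$. The coefficient $\nu\in\mathbb Z$ of $(\tau',\eta)$ in this point satisfies $|\nu|\eta\le\delta/2$. Hence, $\|\nu\tau_e-\sigma_e/2\|\le\delta$ for all arcs $e$, and $\nu\neq0$ because some arc is negative. Take all phases to be zero. □

### 3.5 Grid layouts

Now let $T$ be any finite subset of $\mathbb Z^2$, so that turbines may be deactivated. Let the arcs be the pairs $(j,j+v_l)$ in $T$ for fixed vectors $v_1,\dots,v_k$. We assume that their signs and delays $\sigma_l,\tau_l$ depend only on $l$, as is natural for identical turbines. We call these data the *pattern* and put

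$$\Lambda:=\Big\{n\in\mathbb Z^k:\sum_ln_lv_l=0\Big\},\qquad h(n):=\sum_ln_l\tau_l,\qquad\sigma(n):=\sum_ln_l\sigma_l.$$

The pattern is *nonresonant* if $h(n)\ne0$ for all $n\in\Lambda$ with $\sigma(n)$ odd.

**Theorem 3.6.** *Consider oriented grid farms with a fixed nonresonant pattern.*

*(a) For every $\delta>0$, there is a frequency, independent of $T$, at which a square wave has yield at least $F_{\rm LP}-\delta\sum_i\operatorname{osc}f_i$.*

*(b) Suppose that $\Lambda=\mathbb Zn$. If $\sigma(n)$ is odd, a square wave with half-period $|h(n)|$ attains $F_{\rm dyn}=F_{\rm LP}$. If $\sigma(n)$ is even, then $F_{\rm stat}=F_{\rm dyn}=F_{\rm LP}$.*

*Proof.* Since $\mathbb Z^k/\Lambda$ embeds into $\mathbb Z^2$, it is free, and we can write $\mathbb Z^k=\Lambda\oplus\Lambda'$. The map $n\mapsto\sum_ln_lv_l$ sends a basis of $\Lambda'$ to linearly independent vectors. For each $\nu$, we can thus choose $\zeta\in\mathbb R^2$ such that

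$$\lambda(n):=\nu h(n)-\tfrac12\sigma(n)-\zeta\cdot\sum_ln_lv_l$$

vanishes on $\Lambda'$. With the phases $\varphi_j:=\zeta\cdot j$, the phase errors are the values of $\|\lambda\|$ at the $k$ unit vectors.

On $\Lambda$, we have $\lambda=\nu h-\sigma/2$. Kronecker's theorem makes $\|\lambda\|$ arbitrarily small on a basis of $\Lambda$, and hence at the unit vectors. In case (b), the choice $\nu=1/(2|h(n)|)$ or $\nu=0$, respectively, makes $\lambda$ integer-valued. Now apply Lemma 3.3 to a maximizer of $G$. □

Part (b) covers patterns with two collinear or three noncollinear vectors. These give sections of three or four turbines, which are the sizes in the experiments of Bestehorn et al. (2024, Sect. 4).

## 4 Consequences for the static problem

Let $\bar z$ arise from $z$ by exchanging $z^+$ and $z^-$. Then $G(\bar z)=G(z)$, and the maximizers of the supermodular function $G$ form a sublattice. Replacing a maximizer $z$ by $z\vee\bar z$, we may therefore assume $z_j^-\le z_j^+$ for all $j$. Part (a) below is the persistency property of roof duality in our setting.

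**Theorem 4.1.** *Consider an oriented farm.*

*(a) Let $z$ be a maximizer of $G$ with $z^-\le z^+$. Clipping each angle $\gamma_j$ of a static configuration to the interval $[z_j^-,z_j^+]$ does not lower its yield.*

*(b) With polynomial effort, one finds either a static configuration of yield $F_{\rm LP}$ or a proof that $F_{\rm stat}<F_{\rm LP}$. In the first case, this configuration is optimal among all controls. In the second case, if the delays are nonresonant, square waves beat every static configuration.*

*(c) The largest maximizer of $G$ satisfies $z^-\le z^+$. It is invariant under every permutation of the turbines that preserves the ordered angle sets, the sections, the signs and the functions $f_i$.*

*Proof.* (a) The yield of $\gamma$ is $G(\hat\gamma)$ for $\hat\gamma:=(\gamma,\gamma)$. By supermodularity, taking the meet or join with a maximizer does not lower $G$. Thus, $G((\hat\gamma\wedge z)\vee\bar z)\ge G(\hat\gamma)$. Both halves of $(\hat\gamma\wedge z)\vee\bar z$ equal the clipped configuration.

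(b) Process the turbines in turn. For turbine $j$, use Theorem 3.4(a) to look for an angle $a$ such that replacing $\Gamma_j$ by $\{a\}$ preserves the value $F_{\rm LP}$, and make this replacement. If this always succeeds, we end with a static configuration of yield $F_{\rm LP}$.

We claim that it does succeed if $F_{\rm stat}=F_{\rm LP}$. Suppose that the current farm has a static configuration $\gamma$ of yield $F_{\rm LP}$. Then $a=\gamma_j$ qualifies. Whichever qualifying $a$ is chosen, the current farm has a maximizer $z$ with $z^-\le z^+$ and $z_j^\pm=a$. Clipping $\gamma$ to $z$ gives a static configuration of yield $F_{\rm LP}$ that survives the replacement. The claim follows by induction, and the last assertion is Theorem 3.4(b).

(c) The largest maximizer $z$ satisfies $z\ge\bar z$, i.e., $z^-\le z^+$. A permutation as stated is a lattice automorphism that preserves $G$, so it fixes $z$. □

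Bestehorn et al. (2024, Sect. 4.3) observe that turbines in the same row tend to have the same optimal angle. For oriented farms that are periodic across the wind, parts (a) and (c) give a rigorous counterpart. Each row has one interval $[z^-,z^+]$, and some static optimum respects all these intervals. That optimum is uniform on every row for which $z^-=z^+$.

**Example 4.2** (A long line of turbines). Consider a Katic farm in which each turbine is either aligned (A, $c=1$) or yawed (Y, $c=0.65$). It causes the deficit $0.36$ (A) or $0.24$ (Y) at the next turbine, and $0.15$ (A) or $0.07$ (Y) at the one after it. These numbers are illustrative.

As the line grows, the static optimum per turbine tends to the largest cycle mean in the graph of consecutive pairs of angles. That graph has six simple cycles:

| repeated pattern | A | Y | AY | AAY | AYY | AAYY |
|---|---|---|---|---|---|---|
| power per turbine | 0.2270 | 0.2742 | 0.2668 | 0.2567 | 0.2755 | 0.2657 |

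Closing the line to a ring changes $G$ by a bounded amount. By Theorem 4.1(c), we may then use the same pair of angles everywhere. So $F_{\rm LP}$ per turbine tends to $\frac12(0.75^3+0.65\cdot0.61^3)\approx0.2847$, which is $3.3\%$ above the static optimum.

Both types of arcs are negative, and $\Lambda=\mathbb Z(2,-1)$. For $\tau_1=100\,\mathrm s$ and $\tau_2=185\,\mathrm s$, Theorem 3.6(b) gives an optimal control in which each turbine switches every $15\,\mathrm s$ and repeats the schedule of its predecessor $85\,\mathrm s$ later. A turbine is then aligned exactly while both of its incoming wakes are deflected.

## 5 Concluding remarks

For oriented farms with nonresonant delays and unlimited yaw rate, the gain of time-varying over static control is exactly the integrality gap of the relaxation (3). The dynamic optimum can be computed without enumerating the configurations of any section, so the depth of the farm causes no exponential growth. The same results apply to derating and to on/off decisions, as long as power and deficits are monotone in the setting. Allowing a turbine to steer to either side or stay aligned can destroy this structure, to the point of undecidability.

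We leave open the optimum under a finite yaw rate and under state-dependent delays. It is also open whether the undecidable instances can be realized by layouts in one fixed wake model.

## Appendix A: Complexity of the static and the dynamic problem

We call a farm *two-row* if all arcs lead from a first set of turbines to a disjoint second set. A deficit table is *unimodal* if it is first nondecreasing and then nonincreasing in the yaw angle; monotone tables are included.

**Theorem A.1.** *Computing $F_{\rm stat}$ is strongly $\mathcal{NP}$-hard for two-row Katic farms with $\Gamma_i=\{-\gamma_0,\gamma_0\}$, $c_i\equiv1$ and $\ell_i\equiv0$.*

*Proof.* We reduce from unweighted maximum cut, see Garey and Johnson (1979). The vertices form the first row. For each edge $\{j,k\}$, we add a turbine that receives the deficit $0.3$ from $j$ if $\gamma_j=\gamma_0$ and $0.4$ from $k$ if $\gamma_k=-\gamma_0$; the other entries are zero. We add a second such turbine with the two angles exchanged. Together, they produce $0.5^3+1=1.125$ if $\gamma_j\ne\gamma_k$, and $0.7^3+0.6^3=0.559$ otherwise. □

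**Theorem A.2.** *Fix $\gamma_0>0$ and a rational $\kappa\in(0,1)$. Consider two-row Katic farms with the following properties:*

- *$\Gamma_i=\{-\gamma_0,0,\gamma_0\}$, $c_i(0)=1$, $c_i(\pm\gamma_0)=\kappa$ and $\ell_i\equiv0$ for all $i$;*
- *each turbine lies in at most two wakes;*
- *all deficit tables are unimodal, with real algebraic values in $[0,1/2]$;*
- *the delays are the square roots of distinct primes.*

*No algorithm decides, given such a farm and a real algebraic number $F$, whether $F_{\rm dyn}\ge F$.*

Of the delays, the proof uses only their rational independence. We first encode systems of constraints on partitions as farms, and then encode tiling problems as such systems.

### A.1 Partition systems

**Definition A.3.** A *partition system* has finitely many variables $X$, each standing for an ordered partition $(X_1,X_2,X_3)$ whose parts may be empty. It has finitely many constraints of two kinds:

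- *emptiness constraints* $X_p=\emptyset$;
- *links* $(X_p,X_q)\sqsubseteq(Y_{p'},Y_{q'})$, where $X$ and $Y$ are different variables, $p\ne q$ and $p'\ne q'$.

A *model* consists of a measure-preserving action of an abelian group $H$ on a probability space $(\Omega,\mu)$ and of measurable partitions of $\Omega$ that satisfy all constraints. A link is satisfied if some $g\in H$ fulfills

$$gX_p=Y_{p'}\quad\text{and}\quad gX_q\subseteq Y_{q'}.$$

All relations between sets are understood modulo null sets. Since each link has its own $g$, translating a single partition turns a model into another model.

**Lemma A.4.** *From a partition system, one can compute a farm as in Theorem A.2 and an algebraic number $F$ such that $F_{\rm dyn}\ge F$ if and only if the system has a model.*

*Proof.* **Preparation.** We first ensure that no link has $p=2$ or $p'=2$. For each original variable $X$, add a variable $X'$ and the links

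$$(X_1,X_2)\sqsubseteq(X'_1,X'_3),\qquad(X'_1,X'_3)\sqsubseteq(X_1,X_2).$$

By comparison of measures, they say exactly that $X'$ is a translate of $(X_1,X_3,X_2)$. Wherever $X_2$ is the first entry of a pair, we use the corresponding parts of $X'$ instead.

**The farm.** Each variable becomes a first-row turbine, and its parts $1,2,3$ correspond to the angles $-\gamma_0,0,\gamma_0$. Second-row turbines influence no other turbine, so they are optimally kept at angle $0$.

For a link, give the parts $X_p$, $X_q$ and the remaining part of $X$ the ranks $1,2,3$, and do likewise for $Y$. The link then allows the rank pairs

$$(1,1),\quad(2,2),\quad(3,2),\quad(3,3).\tag{A1}$$

Add a second-row turbine that receives from each of $X$ and $Y$ the deficit $k/10$ if the respective angle has rank $k$. These tables are unimodal because the angle $0$ never has rank $1$. The new turbine produces $M_{kl}:=\Phi((k^2+l^2)/100)$. Since $\Phi$ is strictly convex on $[0,1]$,

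$$\Delta_{kl}:=M_{kl}+M_{k+1,l+1}-M_{k+1,l}-M_{k,l+1}>0\qquad\text{for }k,l\in\{1,2\}.$$

The matrix

$$N:=\begin{pmatrix}0&\frac12\Delta_{11}&\frac12\Delta_{11}+\Delta_{12}+\Delta_{22}\\[2pt] \frac12\Delta_{11}&0&\Delta_{22}\\[2pt] \frac12\Delta_{11}+\Delta_{21}&0&0\end{pmatrix}$$

has the mixed differences $-\Delta_{kl}$. Therefore, $M_{kl}=u_k+u'_l-N_{kl}$ for suitable algebraic numbers $u_k,u'_l$. The penalty $N$ vanishes exactly on (A1).

For each variable $X$, consider the function of its angle that is the sum of its own power, of its terms $u,u'$ from all links, and of the indicator of the angles declared empty. We cancel this function up to a constant, as follows. Its negative is the sum of an increasing and a decreasing function. After splitting these into many equal summands, it is, up to a constant, a sum of monotone functions $\pi$ with values in $[1/8,1]$. Each $\pi$ is the power of a second-row turbine that lies only in the wake of $X$, with the deficit table $1-\pi^{1/3}$. We add these turbines.

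Delays do not affect time averages of functions of a single angle. So the yield equals a computable constant $F$ minus the limit inferior of the mean penalty, where a link incurs $N$ and an angle declared empty incurs $1$. Consequently, $F_{\rm dyn}\ge F$ if and only if the set of times with a violated constraint can be given arbitrarily small lower density.

**From controls to a model.** Let $\tau\in\mathbb R^m$ list the delays of the arcs entering link turbines, and let $\mathbf 1_e$ denote the unit vectors of $\mathbb Z^m$. Let $\Omega$ be the compact space of maps from $\mathbb Z^m$ to first-row configurations, with the shift action of $H=\mathbb Z^m$.

A control defines the points $\omega_t:=(\gamma(t+n\cdot\tau))_{n\in\mathbb Z^m}$ of $\Omega$. For $t$ uniform on $[0,\bar t]$ and $\bar t\to\infty$, every weak limit point of the laws of $\omega_t$ is shift-invariant. A violation at time $t$ means that $\omega_t$ lies in a fixed clopen set. If violations can have arbitrarily small lower density, a further weak limit gives an invariant measure for which this set is null.

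Let $X_p$ be the set of $\omega$ in which $X$ has angle $p$ at $n=0$. For a link with arcs $e$ and $e'$, the angles of $X$ at $-\mathbf 1_e$ and of $Y$ at $-\mathbf 1_{e'}$ almost surely form an allowed pair. So these partitions are a model.

**From a model to controls.** For a link satisfied by $g$, assign $g_e:=g$ to its arc $e$ from $X$ and the identity to its arc $e'$ from $Y$. Fix $\omega\in\Omega$ and, for $n\in\mathbb Z^m$, let $x_X(n)$ be the angle whose part of $X$ contains $\prod_eg_e^{n_e}\omega$. For almost every $\omega$, no angle declared empty occurs, and $(x_X(n-\mathbf 1_e),x_Y(n-\mathbf 1_{e'}))$ is an allowed pair for every link and every $n$.

Number the arcs $e=1,\dots,m$, and let $L\ge2$ be an integer and $\delta>0$. Kronecker's theorem gives $\nu\ne0$ with $\|\nu\tau_e-L^{e-1-m}\|<\delta$ for all $e$. Let $n(t)\in\{0,\dots,L-1\}^m$ be the vector of base-$L$ digits of $\lfloor L^m\nu t\rfloor \bmod L^m$, starting with the least significant one, and put $\gamma_X(t):=x_X(n(t))$.

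Then $n(t-\tau_e)=n(t)-\mathbf 1_e$ for all $e$, unless a digit of $n(t)$ is zero or $\|L^m\nu t\|\le L^m\delta$. Violations thus have density at most $m/L+2L^m\delta$. This is arbitrarily small if we choose first $L$ and then $\delta$. □

### A.2 Expressing a group law

We call a statement about partitions *expressible* if we can add variables and constraints that are satisfiable exactly when the statement holds. We write $A\cong B$ if $B$ is a translate of $A$. We also fix one part $S$ of one variable.

**(E1)** *For parts $A$ and $B$, the statements $A\cong B$ and $\Omega\setminus A\cong B$ are expressible.*

Take a new variable $Z$ with $Z_2=\emptyset$. A link from $(Z_1,Z_2)$ to a pair with first entry $A$ says $Z_1\cong A$, or equivalently $Z_3\cong\Omega\setminus A$. Two such links express $A\cong B$. For the second statement, use one such link and require $Z_3\cong B$.

**(E2)** *The statement that a part $A$ is a disjoint union of $r$ translates of $S$ is expressible.*

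The case $r=1$ is (E1). For $r>1$, require of a new variable $Z$ that $Z_1$ be a disjoint union of $r-1$ translates, that $Z_2\cong S$, and that $\Omega\setminus Z_3\cong A$. This also applies to $A=\Omega$, which is the third part of a variable with two empty parts.

A *shift variable* is a variable $P$ with $P_1\cong S\cong P_2$. In a model, $P_2=aP_1$ for some $a\in H$, and $S\cap aS=\emptyset$. As $H$ is abelian, all translates of $S$ have the same stabilizer, and $a$ is unique modulo this stabilizer. We refer to the shift variable by $a$.

**(E3)** *For distinct parts $Y_p,Y_q$ of another variable, the statement "$Y_p\cong S$ and $aY_p\subseteq Y_q$" is expressible. The same holds with $a^{-1}$ in place of $a$.*

If $gP_1=Y_p$, then $gP_2=aY_p$. So the link $(P_1,P_2)\sqsubseteq(Y_p,Y_q)$ expresses the statement. For $a^{-1}$, use the pair $(P_2,P_1)$.

**(E4)** *If $a$ and $b$ are shift variables or their inverses, then $aS\cap bS=\emptyset$ is expressible.*

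Use (E3) to require $aY_1\subseteq Y_2$ and $bY_1\subseteq Y_3$ of a new variable $Y$.

The next lemma is the key step. It imposes a relation between translations, although every link is free to choose its own.

**Lemma A.5.** *For shift variables $a,b,c$, the following statement is expressible: the sets $a^{-1}S$, $S$, $aS$, $cS$ are pairwise disjoint, and $cS=abS$.*

*Proof.* By (E4), we impose the stated disjointness and also $b^{-1}S\cap c^{-1}S=\emptyset$. Let $P$ be the variable of $a$. Using (E1)–(E3) and one link, we require of two new variables $Y$ and $X$:

1. $Y_1\cong S$, $aY_1\subseteq Y_2$, $cY_1\subseteq Y_2$, and $Y_2$ is a disjoint union of two translates of $S$;
2. $(Y_3,Y_1)\sqsubseteq(X_3,X_2)$;
3. $X_2\cong\Omega\setminus P_3$;
4. $X_1\cong S$ and $b^{-1}X_1\subseteq X_2$.

Put $W:=S\cup aS\cup cS$. If the statement holds, then $Y=(S,\,aS\cup cS,\,\Omega\setminus W)$ and $X=(cS,\,S\cup aS,\,\Omega\setminus W)$ satisfy requirements 1–4. The condition $b^{-1}S\cap c^{-1}S=\emptyset$ is then a translate of $aS\cap S=\emptyset$.

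Conversely, let the requirements hold. Translate $Y$ so that $Y_1=S$. By requirement 1 and comparison of measures, $Y_2=aS\cup cS$. By requirement 2, we can translate $X$ so that $X_1\cup X_2=W$ and $S\subseteq X_2$. By requirement 3, $X_2=gS\cup agS$ for some $g\in H$.

The set $gS\subseteq W$ is disjoint from $a^{-1}S$, so $agS$ is disjoint from $S$. It follows that $S\subseteq gS$, and these two sets are equal because their measures are. Thus, $X_2=S\cup aS$ and $X_1=cS$.

By requirement 4, $b^{-1}cS\subseteq S\cup aS$. This set is disjoint from $S$, because $b^{-1}S\cap c^{-1}S=\emptyset$. So it is contained in $aS$, and hence equal to $aS$. □

### A.3 Encoding tilings

By Berger (1966), it is undecidable whether a given finite nonempty set $\mathcal W$ of Wang tiles can tile the plane. Let $I:=\mathcal W\times\mathbb Z_3^2$, let $K:=\mathbb Z_5^I$ with unit vectors $e_x$, and let $V:=\{-2,\dots,2\}^2$.

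Put $B_0:=\{0\}$. For $v\in V\setminus\{0\}$, let $B_v$ consist of the vectors $e_y-e_x$ with $x\ne y$. For $v=(1,0)$ and $v=(0,1)$, we keep only those for which the tile of $y$ fits to the right of, respectively above, the tile of $x$.

**Lemma A.6.** *The set $\mathcal W$ tiles the plane if and only if some $\alpha:\mathbb Z^2\to K$ satisfies*

$$\alpha(t+v)-\alpha(t)\in B_v\qquad\text{for all }t\in\mathbb Z^2,\ v\in V.\tag{A2}$$

*Proof.* A tiling $w$ gives the solution $\alpha(t):=e_{(w(t),\,t\bmod3)}$.

Conversely, let $\alpha$ satisfy (A2). Fix a $3\times3$ block and a point $t_0$ in it. For its other points, write $\alpha(t)-\alpha(t_0)=e_{y(t)}-e_{x(t)}$. The difference of two of these vectors is again a difference of two distinct unit vectors. The coefficients in this relation have absolute value at most $3$, so it holds over $\mathbb Z$. Therefore, any two of the pairs $(x(t),y(t))$ agree in exactly one coordinate. It follows that they all agree in the same coordinate. On the block, we thus have

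$$\alpha(t)=o+\eta\,e_{\lambda(t)}$$

with $o\in K$, $\eta\in\{\pm1\}$ and pairwise distinct labels $\lambda(t)\in I$.

Any three points $t_0,t_1,t_2$ of the block determine $o$ and $\eta$. Indeed, the supports of $\alpha(t_1)-\alpha(t_0)$ and $\alpha(t_2)-\alpha(t_0)$ meet only in $\lambda(t_0)$, where the coefficient is $-\eta$. Neighboring blocks share six points, so $o$ and $\eta$ are the same on all of $\mathbb Z^2$. By the definition of $B_{(1,0)}$ and $B_{(0,1)}$, the tiles of $t\mapsto\lambda(\eta t)$ form a tiling. □

*Proof of Theorem A.2.* Let $Q:=V\times K\subseteq\mathbb Z^2\times K$. We introduce shift variables $a_h$ for $h\in Q$ and $c_h$ for $h\in Q+Q$, and we impose:

- **(C1)** the statement of Lemma A.5 for $(a_h,a_{h'},c_{h+h'})$, for all $h,h'\in Q$;
- **(C2)** $a_0S\cap a_hS=\emptyset$ for all $h=(v,k)\in Q$ with $k\notin B_v$;
- **(C3)** $\Omega$ is a disjoint union of $4|K|$ translates of $S$.

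By Sect. A.2, this defines a partition system that is computable from $\mathcal W$. By Lemmas A.4 and A.6, it remains to show that the system has a model if and only if (A2) has a solution.

First, let $\alpha$ solve (A2). The group $H:=\mathbb Z^2\times K\times\mathbb Z_4$ acts on its subsets by translation. Let $\Omega$ be the orbit closure of $D:=\{(t,\alpha(t),0):t\in\mathbb Z^2\}$ in the product topology. Since $H$ is abelian, $\Omega$ carries an invariant probability measure.

Let $S$ consist of the members of $\Omega$ that contain $0$. Then $gS$ and $g'S$ are disjoint unless $g-g'\in D-D$. Choose $a_h:=(h,1)$ and $c_h:=(h,2)$. In (C1), the product relation holds by construction, and the four translations have the distinct last coordinates $3,0,1,2$. Condition (C2) follows from (A2). Finally, each member of $\Omega$ has exactly one point in $\{0\}\times K\times\mathbb Z_4$, which gives (C3).

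Conversely, consider a model. We compute in $H$ modulo the stabilizer of $S$, and we put $\psi(h):=a_ha_0^{-1}$. If $h$, $h'$ and $h+h'$ lie in $Q$, then (C1) gives

$$a_ha_{h'}=c_{h+h'}=a_{h+h'}a_0,$$

i.e., $\psi(h+h')=\psi(h)\psi(h')$. So $\psi$ is a homomorphism on $\{0\}\times K$, and on $Q$ we have

$$\psi(v,k)=\psi((1,0),0)^{v_1}\,\psi((0,1),0)^{v_2}\,\psi(0,k).$$

This formula extends $\psi$ to a homomorphism on $\mathbb Z^2\times K$.

By (C1) for $(a_0,a_h,c_h)$, the sets $a_0^{-1}S$ and $c_hS$ are disjoint. Moreover, $S$ is disjoint from $a_hS$ and from $c_hS$. Since $c_h=a_0^2\psi(h)$, we obtain

$$S\cap a_0^r\psi(h)S=\emptyset\qquad\text{for }h\in Q,\ r\in\{1,2,3\}.\tag{A3}$$

Let $R:=\bigcup_{k\in K}\psi(0,k)S$. This union is disjoint by (C2), so $\mu(R)=1/4$ by (C3). By (A3), the sets $R$, $a_0R$, $a_0^2R$, $a_0^3R$ are pairwise disjoint, and hence they partition $\Omega$. For $v\in V$, (A3) also shows that $\psi(v,0)R$ misses the last three of these sets. So it equals $R$, and $R$ is invariant under the image of $\psi$.

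For almost every $\omega\in R$ and every $t\in\mathbb Z^2$, there is thus exactly one $\alpha(t)\in K$ with $\omega\in\psi(t,\alpha(t))S$. By (C2), the sets $\psi(t,k)S$ and $\psi(t+v,k')S$ are disjoint if $v\in V$ and $k'-k\notin B_v$. Choosing $\omega\in R$ outside countably many null sets, we obtain a solution of (A2). □

## References

Babai, L.: On Lovász' lattice reduction and the nearest lattice point problem, Combinatorica, 6, 1–13, 1986.

Banaszczyk, W.: New bounds in some transference theorems in the geometry of numbers, Mathematische Annalen, 296, 625–635, 1993.

Becker, M., Lejeune, M., Chatelain, P., Allaerts, D., Mudafort, R., and van Wingerden, J.-W.: A dynamic open-source model to investigate wake dynamics in response to wind farm flow control strategies, Wind Energy Science, 10, 1055–1075, 2025.

Berger, R.: The undecidability of the domino problem, Memoirs of the American Mathematical Society, 66, 1966.

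Bestehorn, F., Bürgel, F., Kirches, C., Stiller, S., and Tillmann, A. M.: Integer programming for optimal yaw control of wind farms, Wind Energy Science Discussions, https://doi.org/10.5194/wes-2024-120, 2024. Revised version: Wind Energy Science, 10, 1637–1660, 2025.

Frederik, J. A., Doekemeijer, B. M., Mulders, S. P., and van Wingerden, J.-W.: The helix approach: Using dynamic individual pitch control to enhance wake mixing in wind farms, Wind Energy, 23, 1739–1751, 2020.

Garey, M. R. and Johnson, D. S.: Computers and Intractability, W. H. Freeman, 1979.

Gebraad, P. M. O. and van Wingerden, J.-W.: A control-oriented dynamic model for wakes in wind plants, Journal of Physics: Conference Series, 524, 012186, 2014.

Greenfeld, R. and Tao, T.: Undecidability of translational monotilings, arXiv:2309.09504, 2023.

Hammer, P. L., Hansen, P., and Simeone, B.: Roof duality, complementation and persistency in quadratic 0–1 optimization, Mathematical Programming, 28, 121–155, 1984.

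Katic, I., Højstrup, J., and Jensen, N. O.: A simple model for cluster efficiency, in: EWEC'86 Proceedings, Vol. 1, 407–410, 1987.

Kisole, S., Chun, J., Seiler, P., and Peet, M. M.: State-dependent delay modeling of wind-farm wake dynamics, arXiv:2610.38057, 2026.

Kolmogorov, V.: Generalized roof duality and bisubmodular functions, Discrete Applied Mathematics, 160, 416–426, 2012.

Leiserson, C. E. and Saxe, J. B.: Retiming synchronous circuitry, Algorithmica, 6, 5–35, 1991.

Levitan, B. M. and Zhikov, V. V.: Almost Periodic Functions and Differential Equations, Cambridge University Press, 1982.

Lorentz, G. G.: An inequality for rearrangements, American Mathematical Monthly, 60, 176–179, 1953.

Meyers, J., Bottasso, C., Dykes, K., Fleming, P., Gebraad, P., Giebel, G., Göçmen, T., and van Wingerden, J.-W.: Wind farm flow control: prospects and challenges, Wind Energy Science, 7, 2271–2306, 2022.

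Munters, W. and Meyers, J.: Towards practical dynamic induction control of wind farms: analysis of optimally controlled wind-farm boundary layers and sinusoidal induction control of first-row turbines, Wind Energy Science, 3, 409–425, 2018.

Rosenblueth, J. F. and Vinter, R. B.: Relaxation procedures for time delay systems, Journal of Mathematical Analysis and Applications, 162, 542–563, 1991.

Ruozzi, N. and Tatikonda, S.: Message-passing algorithms: Reparameterizations and splittings, IEEE Transactions on Information Theory, 59, 5860–5881, 2013.

Schrijver, A.: A combinatorial algorithm minimizing submodular functions in strongly polynomial time, Journal of Combinatorial Theory, Series B, 80, 346–355, 2000.

Stanley, A. P. J., Bay, C., Mudafort, R., and Fleming, P.: Fast yaw optimization for wind plant wake steering using Boolean yaw angles, Wind Energy Science, 7, 741–757, 2022.

Starke, G. M., Meneveau, C., King, J. R., and Gayme, D. F.: A dynamic model of wind turbine yaw for active farm control, Wind Energy, 27, 2024.

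Topkis, D. M.: Minimizing a submodular function on a lattice, Operations Research, 26, 305–321, 1978.

van den Broek, M. J., Becker, M., Sanderse, B., and van Wingerden, J.-W.: Dynamic wind farm flow control using free-vortex wake models, Wind Energy Science, 9, 721–740, 2024.

Vontobel, P. O. and Koetter, R.: Graph-cover decoding and finite-length analysis of message-passing iterative decoding of LDPC codes, arXiv:cs/0512078, 2005.

Windheuser, T., Ishikawa, H., and Cremers, D.: Generalized roof duality for multi-label optimization: Optimal lower bounds and persistency, in: European Conference on Computer Vision, 2012.
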